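\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{Remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\tom}{\tilde\omega}
\newcommand{\negl}{\mathrm{negl}}

\title{The sharp uncertainty relation for maximum cluster tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the detection of a faint object of width $\ell$ in a noisy $N\times N$ picture on the triangular lattice, by tests that threshold the picture and measure its largest cluster. For $\log N\le \ell\le N^{1-\gamma}$, with $\gamma>0$ fixed, the smallest signal to noise ratio that such tests can detect has the exact order
\[
\min\bigl\{\ell^{-3/4}(\log N)^{3/8},\ N\ell^{-2}\bigr\}.
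\]
The lower bound is non-asymptotic and has a form that is uniform over all symmetric noise distributions. It covers any number of thresholds outside the extreme tails of the noise, including thresholds near the critical one, with arbitrary critical values. Under a mild condition on the noise density, a multiple test with $O(\log N)$ thresholds attains the bound without knowing the size or the intensity of the object.
\end{abstract}

\section{Introduction}

A fast way to decide whether a noisy picture contains an object is to colour black the pixels above a threshold, and to report an object if some connected black set is unusually large. This is the maximum cluster test of Langovoy, Wittich and Davies \cite{LWD,LWrobust}. It needs no model for the shape of the object, and its running time is linear in the number of pixels. We ask how faint an object it can find when its thresholds are chosen as well as possible.

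Langovoy and Wittich \cite{LW} gave a first answer, which they called an uncertainty relation. Let $\rho$ be the signal to noise ratio and $\eps$ the standardized noise. They showed that their test cannot work on an $N\times N$ screen unless $P(0<\eps<\rho)$ is at least of order $N^{-2}\log N$, because otherwise its critical value exceeds the number of pixels. They pointed out that this bound is not expected to be sharp. They also proposed to handle objects of unknown intensity by testing at many thresholds.

The most precise results known to us are those of Arias-Castro and Grimmett \cite{AG}, who work on cubic lattices with exponential families. For a square object in the plane whose side $\ell$ is a power of $N$, they prove the following. A fixed subcritical threshold needs $\rho$ bounded away from zero. A fixed supercritical threshold has detection boundary $N/\ell^2$. Under a scaling assumption, a threshold tending to the critical one detects at $\rho=\ell^{-1/\nu+o(1)}$, where the correlation length exponent $\nu$ equals $4/3$ on the triangular lattice. Their Theorem 4, which contains this last statement, has no converse. For near-critical thresholds, and hence for the method as a whole, the best lower bound we know of is the one valid for all tests. For Gaussian noise it has order $\sqrt{\log N}/\ell$; see \cite{ADH} and \cite[Lemma 1]{AG}.

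In this paper we close the polynomial gap between these bounds. The limit of the method is, up to constant factors,
\begin{equation}\label{rate}
\rho_*(N,\ell)=\min\bigl\{\ell^{-3/4}(\log N)^{3/8},\ N\ell^{-2}\bigr\}.
\end{equation}
Both powers of $\ell$ appear in the sufficient conditions of \cite{AG}. Our contributions are the exact logarithmic factor and the converse, Theorem \ref{main}, which holds for all thresholds simultaneously. For positive thresholds, the ones used in \cite{LW}, the converse takes a strong form: with high probability, a signal below the first term of (\ref{rate}) leaves every one of the test statistics unchanged. For the remaining thresholds we construct a random darkening of the screen that no test can notice, but which enlarges the largest cluster at least as much as the object does, at every threshold.

Section 2 collects the facts about near-critical percolation that we need. Section 3 defines the tests and revisits the bound of \cite{LW} in its original setting. Section 4 proves the uncertainty relation, and Section 5 gives a multiple test that attains it. The proofs of the percolation lemmas are in the Appendix.

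\section{Percolation near the critical point}

We identify the triangular lattice with $\mathbb Z^2$, where the neighbours of $0$ are $\pm(1,0)$, $\pm(0,1)$ and $\pm(1,-1)$. Distances and diameters refer to the maximum norm. The ball of radius $r$ about $x$ is $B(x,r)$, and $S^{+r}$ is the set of sites within distance $r$ of $S$. A square of side $m$ has $m\times m$ sites. For an integer $r$, the $r$-\emph{cells} are the squares of a fixed grid of side $r$. The screen is $\Lambda=\{1,\dots,N\}^2$.

Give the sites independent labels $U(x)$, uniform on $[0,1]$. At \emph{level} $p$ the sites of $\omega_p=\{x:U(x)\le p\}$ are black and the others are white. For a set $\omega$ of black sites, $T(\omega)$ is the size of the largest cluster of $\omega\cap\Lambda$. A site has an $r$-\emph{arm} if a black path joins it to a site at distance at least $r$. Let $\pi(r)$ be the probability of this at level $1/2$, and put
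\[
s(r)=r^2\pi(r),\qquad L(p)=|p-1/2|^{-4/3}.
\]
Let $A_4(x;r,R)$ be the event that four paths of alternating colours cross the annulus $\{y:r\le|y-x|\le R\}$. If $R\le r$, it is the sure event.

We fix $\gamma\in(0,1/2)$ and $\kappa\in(0,1/4]$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on these two numbers, and $N$ is sufficiently large. A quantity is \emph{negligible}, written $\negl$, if it is $O(N^{-A})$ for every $A$, uniformly in the other variables. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. We freely intersect polynomially many such events.

We use the Harris--FKG inequality, Russo's formula and the following known results.

\begin{Proposition}\label{known}
Fix $K\ge1$. The following hold for $p\in[\kappa/2,1-\kappa/2]$, with constants in {\rm(P1)} and {\rm(P3)} that also depend on $K$.
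\begin{itemize}
\item[\rm(P1)] If $r\le KL(p)$, a $Kr\times r$ rectangle has a black crossing in the long direction with probability at least $c$. The same holds for white crossings.
\item[\rm(P2)] If $p<1/2$, a given square of side $m$ meets a black path of diameter at least $R$ with probability at most $C(1+m/R)^2e^{-cR/L(p)}$. If $p>1/2$, the same holds for white paths.
\item[\rm(P3)] Let $1\le r\le R\le KL(p)$. The probability of an $r$-arm lies between $c\pi(r)$ and $C\pi(r)$. The probability of a black crossing of the annulus with radii $r,R$ lies between $c(r/R)^{1/2}$ and $C(r/R)^c$. Moreover,
\[
\pi(R)\ge c(r/R)^{1/2}\pi(r),\qquad P_p(A_4(x;r,R))\le C(r/R)^{5/4}.
\]
\item[\rm(P4)] If $p>1/2$, a given site lies in an infinite cluster with probability at least $c\pi(L(p))$.
\end{itemize}
\end{Proposition}

With the characteristic length in place of $L(p)$, and the critical four-arm probability in place of $(r/R)^{5/4}$, these are results of Kesten's scaling theory \cite{Kesten,Nolin}; they are listed in \cite[Section 2.2]{BKN}. The exponent $5/4$ is due to Smirnov and Werner \cite{SW}. Du, Gao, Li and Zhuang \cite[Section 1.1]{DGLZ} proved that the four-arm probability is a pure power up to constants, and that the characteristic length is therefore comparable to $|p-1/2|^{-4/3}$. Together with quasi-multiplicativity, this gives the form stated above. We shall often use the consequence
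\begin{equation}\label{sreg}
c(R/r)^{3/2}\le s(R)/s(r)\le (R/r)^2,\qquad 1\le r\le R.
\end{equation}

The next four lemmas are of a standard kind. Lemmas \ref{arms} and \ref{size} are versions of estimates of Nguyen \cite{Nguyen} and of Borgs, Chayes, Kesten and Spencer \cite{BCKS1,BCKS2}; see also \cite{Kiss} for moments of arm counts. We prove all four in the Appendix, in the forms needed here.

\begin{Lemma}\label{geom}
{\rm(i)} Suppose that a rectangle has more than $d$ sites along each side and contains no white path of diameter at least $d$. Then its black paths of diameter at least $d$ all lie in one cluster of the rectangle, and this cluster touches all four sides.

{\rm(ii)} Remove a black site $v$ from its cluster. For each remaining component take its greatest distance from $v$, and let $d(v)$ be the second largest of these numbers, or $0$ if there are fewer than two. The size of the largest cluster drops by at most $1+|S_1|+|S_2|$, where $S_1,S_2$ are disjoint, possibly empty, black connected subsets of $B(v,d(v))\setminus\{v\}$. If the graph contains the whole of $B(v,d(v))$, then $A_4(v;1,d(v))$ occurs.
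\end{Lemma}

\begin{Lemma}\label{arms}
Let $p\le1/2+4r^{-3/4}$, and let $Z$ be the number of sites with an $r$-arm in a given union of $k$ $r$-cells. Then $P(Z>Cs(r)(k+u))\le e^{-u}$ for all $u\ge0$.
\end{Lemma}

Let $D(z,r)$ be the increasing event that $B(z,4r)\setminus B(z,3r)$ contains a black circuit around $z$ which is joined, within $B(z,4r)$, to at least $c_0s(r)$ sites of $B(z,r)$. Here $c_0$ is a sufficiently small constant.

\begin{Lemma}\label{size}
Let $S$ be a square of side $m$, let $r\ge1$ be an integer and let $u\ge1$.
\begin{itemize}
\item[\rm(i)] Let $p\le1/2+4r^{-3/4}$ and $m\ge r$. With probability at least $1-Ce^{-u}$, no cluster has more than $Cs(r)((m/r)^2+u)$ sites in $S$.
\item[\rm(ii)] Let $\kappa\le p<1/2$. With probability at least $1-C(1+m/L(p))^2e^{-u}$, no cluster meeting $S$ has more than $Cus(L(p))$ sites.
\item[\rm(iii)] Let $p\ge\max\{\kappa,1/2-4r^{-3/4}\}$. Then $P(D(z,r))\ge c$. For each integer $k\ge1$, with probability at least $e^{-Ck}$, the rectangle $[-4r,(3k+1)r]\times[-4r,4r]$ contains a black connected set that meets $B(0,r)$ and has at least $c_0ks(r)$ sites.
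\item[\rm(iv)] If $p$ is as in {\rm(iii)} and $r\le N^{1-\gamma/2}$, then $T(\omega_p)\ge c_1s(r)\log N$ w.o.p., for a constant $c_1>0$.
\end{itemize}
\end{Lemma}

\begin{Lemma}\label{four}
Let $\kappa\le p\le1/2$ and $r\le L(p)$. Let $W$ count the sites $x$ of an $r$-cell for which $A_4(x;1,r)$ occurs. Then $EW^k\le C_kr^{3k/4}$ for every integer $k\ge1$.
\end{Lemma}

\section{Maximum cluster tests for realistic pictures}

We use the model of \cite{LW}. The observed picture is
\[
Y(x)=f(x)+\sigma\eps(x),\qquad x\in\Lambda,
\]
where the $\eps(x)$ are independent copies of a symmetric random variable $\eps$. No moments are required. The null hypothesis is $f=0$, and $P_f$ denotes probability under the signal $f$. For a signal of intensity $a$, the signal to noise ratio is $\rho=a/\sigma$. For a real threshold $\tau$, put
\[
T_+(\tau)=T(\{Y\ge\tau\}),\qquad T_-(\tau)=T(\{Y\le-\tau\}),\qquad p(\tau)=P(\sigma\eps\ge\tau).
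\]
Under the null hypothesis, each of the two thresholded pictures is percolation at level $p(\tau)$. Positive thresholds have $p(\tau)\le1/2$.

\begin{Definition}
Let $J=\{\tau:\kappa\le p(\tau)\le1-\kappa\}$. A \emph{multiple maximum cluster test} rejects when
\[
(T_+(\tau))_{\tau\in J}\in\mathcal A_+\quad\text{or}\quad (T_-(\tau))_{\tau\in J}\in\mathcal A_-,
\]
where $\mathcal A_+$ and $\mathcal A_-$ are measurable sets of functions that are increasing for the pointwise order.
\end{Definition}

The main example rejects when $T_\pm(\tau)\ge\phi(\tau)$ for some $\tau$ in an arbitrary subset of $J$, with arbitrary critical values $\phi(\tau)$. In our lower bound, the test may depend on the noise law and on the size and intensity of the object.

The relation in \cite{LW} concerns one particular calibration,
\begin{equation}\label{calib}
\phi(\tau)\ge2\lambda^{-1}\log N .
\end{equation}
Here $\lambda>0$ is such that, at level $p(\tau)$, the cluster of the origin has at least $n$ sites with probability at most $e^{-\lambda n}$, for all $n\ge 1$. The thresholds matched there to a signal of intensity $a$ are $a/2$ and $a$. In this setting, Lemma \ref{size} already replaces $N^{-2}\log N$ by a much larger quantity.

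\begin{Proposition}\label{original}
Suppose that $P(\eps=0)=0$, that $|f|\le a$ on $\Lambda$, and that
\[
P(0<\eps<\rho)\le cN^{-3/4}(\log N)^{3/8}.
\]
If the critical values satisfy (\ref{calib}), then the probability that $T_\pm(\tau)\ge\phi(\tau)$ for some $\tau\in(0,a]$ is at most $CN^{-c}$.
\end{Proposition}

\begin{proof}
Take $r=\lceil N/\sqrt{\beta\log N}\rceil$ with a small constant $\beta$. If $c$ is small enough, then $P(0<\eps<\rho)\le r^{-3/4}$, so $p(\tau)\ge1/2-r^{-3/4}$ for $\tau\le a$. Lemma \ref{size}(iii) gives
$e^{-Ck}\le(2r+1)^2e^{-\lambda c_0ks(r)}$ for all $k$. Letting $k\to\infty$, we get $\lambda\le C/s(r)$, and so $\phi(\tau)\ge c's(r)\log N$ with $c'$ independent of $\beta$.

For $\tau>0$, the set $\{Y\ge\tau\}$ lies in $\{\eps>-\rho\}$, which is percolation at a level at most $1/2+r^{-3/4}$. By Lemma \ref{size}(i) with $u=\beta\log N$, its clusters have at most $C\beta s(r)\log N$ sites, except with probability $CN^{-\beta}$. Choose $\beta$ with $C\beta<c'$. The argument for $T_-$ is the same.
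\end{proof}

This proposition leaves open whether other thresholds or other critical values do better. We now turn to that question.

\section{Uncertainty}

Throughout this section, $Q$ is a square of side $\ell$ such that
\begin{equation}\label{object}
\log N\le\ell\le N^{1-\gamma},\qquad Q^{+N^{1-\gamma/2}}\subset\Lambda .
\end{equation}
For $h>0$, let $\tom_p$ agree with $\omega_{p+h}$ on $Q$ and with $\omega_p$ elsewhere. We fix a constant $0<\beta\le\min\{\gamma/20,10^{-4}\}$ that is small compared with the constants of Lemma \ref{size}. Put
\[
r_0=\Bigl\lceil\frac{\ell}{\sqrt{\beta\log N}}\Bigr\rceil,\qquad r_1=\lceil\ell N^\beta\rceil,\qquad \delta_0=r_0^{-3/4},\qquad\delta_1=r_1^{-3/4}.
\]
Our assumption on the signal will be
\begin{equation}\label{weak}
h\le\delta_0/2 .
\end{equation}
Note that $\delta_0$ has order $\ell^{-3/4}(\log N)^{3/8}$ and tends to zero.

Well below the critical point, the largest clusters in $Q$ and in $\Lambda$ can have sizes of the same order, so Lemma \ref{size} cannot tell which is larger. We need to know that a small change of level has little effect on the probability of a large cluster, even when that probability is polynomially small.

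\begin{Lemma}\label{stable}
Let $p_0=1/2-\delta\in[\kappa,1/2)$ with $L:=L(p_0)\le N$. Put $p_1=p_0+2\delta N^{-\beta}$ and $R=\lceil L\log^2N\rceil$. Let $g_p(n)$ be the probability that $\omega_p\cap B(0,R)$ has a cluster of at least $n$ sites. Then, for every integer $n\ge s(L)+100$,
\[
g_{p_1}(n)\le(\log N)^C g_{p_0}(n+1)+\negl .
\]
\end{Lemma}

\begin{proof}
Consider percolation on the torus $(\mathbb Z/5R\mathbb Z)^2$ at a level $p\in[p_0,p_1]$, so that $L\le L(p)\le2L$. Let $X$ be the size of the largest cluster, and put $H(p)=E_p(X-n)_+$. Let $G$ be the event that the following three statements hold.
\begin{itemize}
\item[(a)] No site has an $R$-arm. In particular, every cluster lifts to a planar set of diameter less than $R$.
\item[(b)] For each integer $1\le d\le R$, every black connected set of diameter at most $8d$ has at most $s(d)\log^3N$ sites.
\item[(c)] For each $d\le R$ in $\{1,2,4,\dots\}$, at most $N^{\beta/4}R^2d^{-5/4}$ sites $v$ satisfy $A_4(v;1,d)$.
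\end{itemize}
The event $G$ holds w.o.p. Indeed, (a) follows from (P2), and (b) from Lemma \ref{size}(i) with $u=\log^2N$. For (c), apply Lemma \ref{four} at scale $\min\{d,\lfloor L\rfloor\}$, and use Markov's inequality with arbitrarily high moments in each cell.

We first show that
\begin{equation}\label{extend}
s(L)\,P_p(X\ge n)\le(\log N)^CH(p)+\negl .
\end{equation}
The idea is to enlarge a cluster at its rightmost site, as in the concatenation argument of Kunz and Souillard \cite{KS}. Put $r=\lceil L/\log^3N\rceil$. On $G\cap\{X\ge n\}$, a largest cluster has diameter greater than $8r$. If $r\ge2$ this follows from (b) and (\ref{sreg}), and if $r=1$ it follows from $n>81$.

Let $E_z$ be the increasing event that $B(z,R+r)\cap\{x:x_1\le z_1+r\}$ contains a black connected set of at least $n$ sites which meets both $B(z,r)$ and the complement of $B(z,4r)$. Cover the torus by $C(R/r)^2$ balls $B(z,r)$. On $G\cap\{X\ge n\}$, the event $E_z$ occurs for a ball containing a rightmost site of a largest cluster. Hence some $z$ satisfies
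\[
P_p(E_z)\ge c(r/R)^2P_p(G\cap\{X\ge n\}).
\]
On $E_z\cap D(z,r)\cap D(z+(3r,0),r)$, the set in $E_z$ meets the first circuit, which meets the second. The second circuit is joined to at least $c_0s(r)$ sites with $x_1\ge z_1+2r$. So $X\ge n+c_0s(r)$ on this event. The FKG inequality, Lemma \ref{size}(iii) and (\ref{sreg}) now give (\ref{extend}).

Next we bound $H'$. On $G$, group the black sites $v$ according to the dyadic range of $d(v)$. By Lemma \ref{geom}(ii), (b), (c) and (\ref{sreg}),
\[
\sum_{v\in\omega}\bigl(X(\omega)-X(\omega\setminus v)\bigr)
\le CN^{\beta/4}\log^3N\sum_{d=2^j\le R}R^2d^{-5/4}s(d)
\le N^{\beta/3}L^{3/4}s(L).
\]
The sites with $d(v)\le1$ are covered by the term $d=1$. Deleting a site does not change $(X-n)_+$ unless $X\ge n$, and $L^{3/4}=1/\delta$. Russo's formula and (\ref{extend}) therefore give
\[
H'(p)\le\kappa^{-1}N^{\beta/3}\delta^{-1}s(L)P_p(X\ge n)+\negl\le N^{\beta/2}\delta^{-1}H(p)+\negl .
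\]
Integrating over $[p_0,p_1]$, we get $H(p_1)\le2H(p_0)+\negl$.

Finally, on $G$ we have $X\le s(L)\log^8N$, and every cluster lies in one of $25$ fixed translates of $B(0,R)$. Hence
\[
H(p_0)\le25\,s(L)\log^8N\;g_{p_0}(n+1)+\negl .
\]
Since $g_{p_1}(n)\le P_{p_1}(X\ge n)$, the lemma follows from (\ref{extend}) at $p_1$.
\end{proof}

We can now show that the object plays no part in the largest cluster, up to a level slightly above the critical one.

\begin{Proposition}\label{low}
Assume (\ref{weak}). With probability at least $1-CN^{-c}$, the following holds for all $p\in[\kappa,1/2+\delta_1]$: every cluster of $\tom_p$ that meets $Q$ has fewer than $T(\omega_p)$ sites.
\end{Proposition}

\begin{proof}
We treat four ranges of levels. All levels are understood to be at least $\kappa$.

\emph{Range 1: $1/2-p\ge N^\beta\delta_0$.} Cover this range by $CN^\beta\log N$ intervals $[p_0,p_0+\delta N^{-\beta}]$, where $\delta=1/2-p_0\ge N^\beta\delta_0$. Fix one of them and use the notation of Lemma \ref{stable}. Then $L\le\ell$, and $\tom_p\subset\omega_{p_1}$ throughout the interval.

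Let $n$ be the largest integer with $g_{p_0}(n)\ge(R/N)^2\log^2N$. The right side tends to zero, so Lemma \ref{size}(iii) with $r=\lfloor L\rfloor$ and a large constant $k$ shows that $n\ge s(L)+100$. The screen contains $c(N/R)^2$ disjoint translates of $B(0,R)$. Hence $T(\omega_{p_0})\ge n$ w.o.p.

By (P2), w.o.p.\ every cluster of $\omega_{p_1}$ meeting $Q$ lies in one of $C(1+\ell/R)^2$ fixed translates of $B(0,R)$. By Lemma \ref{stable} and the maximality of $n$, the probability that one of these clusters has at least $n$ sites is at most
\[
(\log N)^C(1+\ell/R)^2(R/N)^2+\negl\le N^{-\gamma}.
\]
Since $\beta<\gamma$, a union bound over the intervals completes this range.

\emph{Range 2: $\delta_0\le1/2-p\le N^\beta\delta_0$.} There are $O(\log N)$ subranges $d\le1/2-p\le2d$ with $d=2^j\delta_0\le N^\beta\delta_0$ and $j\ge0$. Fix one and put $r=\lceil d^{-4/3}\rceil$. Then $\tom_p\subset\omega_{1/2-d/2}$ and $(1+\ell/r)^2\le N^{3\beta}$. Apply Lemma \ref{size}(ii) with $u=4\beta\log N$. Except with probability $CN^{-\beta}$, all clusters meeting $Q$ have at most $C\beta s(r)\log N$ sites. On the other hand, Lemma \ref{size}(iv) at the lowest level of the subrange gives $T(\omega_p)\ge c_1s(r)\log N$ w.o.p. This suffices, because $\beta$ is small.

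In the last two ranges we count separately the sites inside and outside $Q^{+\ell}$. In both ranges $\tom_p\subset\omega_{1/2+2\delta_0}$. By Lemma \ref{size}(i) with $r=r_0$ and $u=\beta\log N$, except with probability $CN^{-\beta}$,
\begin{equation}\label{inner}
\text{no cluster of any of these $\tom_p$ has more than $C\beta s(r_0)\log N$ sites in $Q^{+\ell}$.}
\end{equation}
Let $O(p)$ be the number of sites outside $Q^{+\ell}$ that are joined to $Q^{+1}$ in $\omega_p$. It increases with $p$. A cluster of $\tom_p$ meeting $Q$ has at most $O(p)$ sites outside $Q^{+\ell}$, as one sees by stopping paths when they first enter $Q^{+1}$.

\emph{Range 3: $\delta_1\le1/2-p\le\delta_0$.} There are $O(\log N)$ subranges $d/2\le1/2-p\le d$ with $d=2^{-j}\delta_0\ge\delta_1$ and $j\ge 0$. Fix one and put $r=\lceil d^{-4/3}\rceil\in[r_0,r_1]$. At level $1/2-d/2$, a black circuit around $Q$ in $Q^{+\ell}\setminus Q^{+1}$ can be built from $C\ell/r_0$ crossings at scale $r_0$. By (P1) and FKG, such a circuit exists with probability at least $e^{-C\sqrt{\log N}}$. When it exists, all sites counted by $O(1/2-d/2)$ lie in one cluster meeting $Q^{+1}$. By FKG and Lemma \ref{size}(ii),
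\[
P\bigl(O(1/2-d/2)>C\beta s(r)\log N\bigr)\le Ce^{C\sqrt{\log N}}N^{-\beta}\log N .
\]
Together with (\ref{inner}), this bounds the clusters meeting $Q$ by $C\beta s(r)\log N$. We conclude by Lemma \ref{size}(iv), as in Range 2.

\emph{Range 4: $|p-1/2|\le\delta_1$.} Put $m=\lceil\ell N^{\beta/2}\rceil$ and work at level $1/2+\delta_1$. By (P3), the set $Q^{+1}$ is joined to the complement of $Q^{+m}$ with probability at most $CN^{-c}$. If it is not, every site counted by $O(1/2+\delta_1)$ is at some distance $j\in(\ell,m]$ from $Q$ and has a $(j-1)$-arm. The expected number of such sites is at most
\[
C\sum_{\ell<j\le m}j\,\pi(j-1)\le Cs(m)\le CN^{-3\beta/4}s(r_1).
\]
Thus $O(1/2+\delta_1)\le s(r_1)$ except with probability $CN^{-c}$. We conclude by (\ref{inner}) and Lemma \ref{size}(iv) with $r=r_1$.
\end{proof}

At higher levels the object does enlarge the largest cluster. We compare its effect with that of a perturbation of the whole screen which is close to pure noise in total variation.

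\begin{Proposition}\label{high}
Assume (\ref{weak}), $h\ge N^{-2}$ and $\eta:=h\ell^2/N+N^{-\beta}\le1$. On an extension of the probability space there are labels $U^*\le U$ on $\Lambda$ with the following properties.
\begin{itemize}
\item[\rm(i)] The laws of $U^*$ and of $U|_\Lambda$ are within total variation distance $C\eta$.
\item[\rm(ii)] W.o.p., $T(\tom_p)\le T(\omega_p^*)$ for all $p\in[1/2+\delta_1,1-\kappa]$, where $\omega^*_p=\{U^*\le p\}$.
\end{itemize}
\end{Proposition}

\begin{proof}
\emph{Step 1: the construction.} Call $r$ a \emph{large scale} if it is a power of two in $[N^{1/100},r_1]$, and put $R_r=\lceil r\log^2N\rceil$. Give each large scale its own horizontal strip of $\Lambda$, of height $\lfloor N/(2\log N)\rfloor$. Pack this strip with $M_r$ disjoint boxes $B(z,3R_r)$, where $M_r$ has order $(N/r)^2\log^{-5}N$. Mark each box with probability $q_r=N^{-\beta}r/N$, independently of the other boxes and of $U$.

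In a marked box, replace the labels in $B(z,4r)$ by labels conditioned on the event $D=D(z,r)$ at level $1/2$. By Harris' inequality, the conditioned labels are stochastically smaller than the original ones. By Strassen's theorem \cite{Strassen}, the replacement can be made, independently in each box, so that no label increases. Call the result $U'$.

The density of $U'$ with respect to the uniform law is the product over all boxes of $1-q_r+q_r\mathbf 1_D/P(D)$. Since $P(D)\ge c$, its second moment is at most
\[
\exp\Bigl(C\sum_rM_rq_r^2\Bigr)\le\exp(CN^{-2\beta}).
\]
By the Cauchy--Schwarz inequality, the law of $U'$ is within $CN^{-\beta}$ of the uniform law.

Now let $t=10\eta/N$, and let $\Phi$ be the standard normal distribution function. Put $\Psi(u)=\Phi(\Phi^{-1}(u)-C'\eta/N)$, with $C'$ so large that $\Psi(u)\le u-2t$ on $[1/2,1-\kappa/2]$. Define $U^*(x)=\Psi(U'(x))$. Applying $\Psi$ to uniform labels amounts to translating a standard Gaussian vector by a vector of Euclidean length $C'\eta$. This moves its law by at most $C\eta$, which proves (i). Moreover,
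\begin{equation}\label{contains}
\omega_p^*\supset\{U'\le p\}\quad\text{and}\quad\omega_p^*\supset\omega_{p+2t}\cap\Lambda\qquad\text{for }1/2\le p\le1-\kappa .
\end{equation}

\emph{Step 2: reduction to local counts.} The levels in (ii) are covered by the following ranges of $p\in(1/2,1-\kappa]$. For each large scale $r$ we take the range $r\le L(p)\le2r$, and there we put $R=R_r$. We also take the range $L(p)\le2N^{1/100}$, and there we put $R=\lceil N^{1/50}\rceil$.

Fix a range, and let $V(\omega)$ be the number of sites with an $R$-arm in $\omega\cap\Lambda$. By (P2), w.o.p.\ the screen has no white path of diameter at least $R$ at the lowest level of the range. Then Lemma \ref{geom}(i) applies to every larger configuration $\omega$. It shows that $\omega\cap\Lambda$ has one cluster of size $V(\omega)$, and that all its other clusters have diameter less than $R$.

Let $\Delta(p,p')$ count the sites of $Q^{+R}$ that have an $R$-arm in $\omega_{p'}$ but not in $\omega_p$. Since $Q^{+2R}\subset\Lambda$,
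\begin{equation}\label{delta}
V(\tom_p)\le V(\omega_p)+\Delta(p,p+h).
\end{equation}
If $\theta(p)$ is the probability of an $R$-arm at level $p$, then $E\Delta(p,p')=(\ell+2R)^2(\theta(p')-\theta(p))$.

We shall use the following concentration bound. Let $S$ be a sum of variables with values in $[0,b]$, indexed by $R$-cells, each determined by the labels within distance $R$ of its cell. Split the cells into nine classes of independent variables and apply Chernoff's bound to each class. This gives, w.o.p.,
\begin{equation}\label{chernoff}
\tfrac12ES-b\log^2N\le S\le2ES+b\log^2N .
\end{equation}

\emph{Step 3: the effect of the object at a large scale.} Put $m_r=N^{1-2\beta}s(r)/r$. We claim that w.o.p., throughout the range of $r$,
\begin{equation}\label{loss}
T(\tom_p)\le V(\omega_p)+m_r .
\end{equation}
Let $r'=\min\{r,r_0\}$, so that $R/r'\le N^{2\beta}$. For $p$ in the range, we have $p+2h\le\bar p:=1/2+2r'^{-3/4}$.

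We bound $\theta'$ between the bottom of the range and $\bar p$ by counting pivotal sites, following Kesten \cite{Kesten}. Suppose that $v$ is pivotal for an $R$-arm of the origin. If $|v|>R/2$, then making $v$ white completes a white circuit through $v$ around the origin. By (P2), this has negligible probability. If $6\le|v|\le R/2$, put $d=\min\{\lfloor|v|/3\rfloor,r'\}$. Then the origin has a $d$-arm and $A_4(v;1,d)$ occurs, and these two events are independent. By Russo's formula and (P3),
\begin{align*}
\theta'&\le C\sum_{d\le r'}d^{-1/4}\pi(d)+CR^2\pi(r')r'^{-5/4}\\
&\le C(R/r')^2s(r')r'^{-5/4}\le N^{7\beta}s(r)r^{-5/4}.
\end{align*}
Since $(\ell+2R)^2\le\ell^2N^{3\beta}$ and $h\ell^2\le N$, it follows that
\[
E\Delta(p,p+2h)\le2N^{1+10\beta}s(r)r^{-5/4}.
\]

Put $b=N^{5\beta}s(r)$. By Lemmas \ref{arms} and \ref{size}(i) at level $\bar p$, w.o.p.\ no square of side $R$ meeting $\Lambda$ contains more than $b$ sites with an $r'$-arm, or a black connected set of more than $b$ sites. We may therefore truncate at $b$ the contribution of each $R$-cell to $\Delta(p,p+2h)$, and apply (\ref{chernoff}). We get, w.o.p.,
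\[
\Delta(p,p+2h)\le\bigl(4N^{12\beta}r^{-1/4}+N^{8\beta}r/N\bigr)m_r\le m_r .
\]
The last inequality uses $N^{1/100}\le r\le2N^{1-\gamma+\beta}$ and the choice of $\beta$.

Apply this bound on a grid of spacing $h\ge N^{-2}$. Every interval $[p,p+h]$ lies in $[p',p'+2h]$ for a grid point $p'$, so $\Delta(p,p+h)\le m_r$ throughout the range. Clusters of $\tom_p\cap\Lambda$ of diameter less than $R$ have at most $b\le m_r$ sites. With (\ref{delta}), this proves (\ref{loss}).

\emph{Step 4: the effect of the marks.} Call a box $B(z,3R)$ of scale $r$ \emph{useful} if the original labels $U$ have both of the following properties.
\begin{itemize}
\item At level $1/2+r^{-3/4}$, there is a white circuit around $z$ in $B(z,2r)\setminus B(z,r)$.
\item At level $1/2$, a black path crosses the annulus $\{y:3r\le|y-z|\le3R\}$.
\end{itemize}
These events are independent. By (P1) and (P3), a box is useful with probability at least $c/\log N$. The number of useful marked boxes is thus binomial, with mean at least $cN^{1-\beta}r^{-1}\log^{-6}N\ge N^{\gamma/2}$. W.o.p.\ it is at least half its mean.

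Let $p$ be any level in the range. In a useful box, no site of $B(z,r)$ has an $R$-arm in $\omega_p$. If the box is also marked, the circuit of $D(z,r)$ meets the black crossing. Then at least $c_0s(r)$ sites of $B(z,r)$ have an $R$-arm in $\{U'\le1/2\}$. Therefore, w.o.p.,
\[
T(\omega^*_p)\ge V(\omega^*_p)\ge V(\omega_p)+m_r
\]
throughout the range. With (\ref{loss}), this proves (ii) for the ranges of the large scales.

\emph{Step 5: the range $L(p)\le2N^{1/100}$.} Fix $p$ in this range. The origin is pivotal whenever it has an $R$-arm, so $\theta'(p)\ge\pi(R)\ge cN^{-1/100}$. The arm event depends on $(2R+1)^2$ sites, so $|\theta''|\le CR^4\le CN^{8/100}$. Hence $\theta'=(1+o(1))\theta'(p)$ uniformly on $[p,p+N^{-1/10}]$.

Put $\mu=\eta N\theta'(p)$, so that $\mu\ge N^{9/10}$. Count the sites $x$ with $B(x,R)\subset\Lambda$ that acquire an $R$-arm between levels $p$ and $p+t$. Their expected number is $(10+o(1))\mu$. By (\ref{chernoff}) with $b=R^2$, w.o.p.
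\[
V(\omega_{p+t})\ge V(\omega_p)+4\mu .
\]
If $\ell\le N^{1/3}$, then $\Delta(p,p+h)\le(\ell+2R)^2\le\mu$. If $\ell>N^{1/3}$, then (\ref{weak}) gives $h\le N^{-1/10}$. In that case $E\Delta(p,p+h)\le(1+o(1))\mu$, and (\ref{chernoff}) gives $\Delta(p,p+h)\le3\mu$ w.o.p. Clusters of diameter less than $R$ have at most $R^2\le\mu$ sites. In both cases, $T(\tom_p)\le T(\omega_{p+t})$ w.o.p.

Apply this at all points $1-\kappa-jt$, $j=0,1,\dots$, of the range. By monotonicity, $T(\tom_p)\le T(\omega_{p+2t})$ throughout the range. Now (\ref{contains}) completes the proof.
\end{proof}

We now translate the two propositions into a statement about pictures. The noise enters only through its concentration function
\[
h(\rho)=\sup_{y\in\mathbb R}P(y\le\eps\le y+\rho).
\]

\begin{Theorem}[Sharp uncertainty]\label{main}
There are constants $c,C>0$, depending only on $\gamma$ and $\kappa$, such that the following holds for every $N\ge2$ and every symmetric noise distribution. Let $|f|\le a$, and let $f$ vanish outside a square of side $\ell$ that satisfies (\ref{object}). Suppose that $\rho=a/\sigma$ satisfies
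\[
h(\rho)\le c\,\ell^{-3/4}(\log N)^{3/8}.
\]
\begin{enumerate}
\item With probability at least $1-CN^{-c}$, the pictures $f+\sigma\eps$ and $\sigma\eps$ have the same statistics $T_+(\tau)$ and $T_-(\tau)$, simultaneously for all $\tau$ with $\kappa\le p(\tau)\le1/2$.
\item Every multiple maximum cluster test satisfies
\[
P_f(\mathrm{reject})\le P_0(\mathrm{reject})+C\,\frac{h(\rho)\,\ell^2}{N}+CN^{-c}.
\]
\end{enumerate}
Consequently, for each $\alpha>0$ there is $c_\alpha>0$ such that, for large $N$, the power of a multiple maximum cluster test can exceed its size by $\alpha$ only if $h(\rho)\ge c_\alpha\,\rho_*(N,\ell)$.
\end{Theorem}

\begin{proof}
By enlarging $C$, we may assume that $N$ is large. Put $h=\max\{h(\rho),N^{-2}\}$. This satisfies (\ref{weak}) if $c$ is small. Realize the noise by the quantile transform, so that $\{\sigma\eps\ge\tau\}=\omega_{p(\tau)}\cap\Lambda$ for all $\tau$. Then $\{Y\ge\tau\}$ is contained in $\tom_{p(\tau)}$, and it agrees with $\omega_{p(\tau)}$ on $\Lambda\setminus Q$.

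Suppose that the event of Proposition \ref{low} occurs, and let $p=p(\tau)\in[\kappa,1/2+\delta_1]$. A largest cluster of $\omega_p\cap\Lambda$ avoids $Q$, since otherwise it would lie in a cluster of $\tom_p$ meeting $Q$. It is therefore black in $\{Y\ge\tau\}$, and $T_+(\tau)\ge T(\omega_p)$. Conversely, a cluster of $\{Y\ge\tau\}$ either avoids $Q$ and lies in $\omega_p$, or meets $Q$ and has fewer than $T(\omega_p)$ sites. So $T_+(\tau)=T(\omega_p)$. Applying this also to $-f$ and $-\eps$ proves part 1.

For part 2 we may assume $\eta\le1$, since otherwise the bound is trivial. Let $E_f$, $E_0$ and $E_*$ be the events that $\mathcal A_+$ contains the function $\tau\mapsto T_+(\tau)$, $\tau\mapsto T(\omega_{p(\tau)})$ and $\tau\mapsto T(\omega^*_{p(\tau)})$, respectively. Since $U^*\le U$, we have $E_0\subset E_*$. By the previous paragraph and Proposition \ref{high}(ii), $P(E_f\setminus E_*)\le CN^{-c}$. Proposition \ref{high}(i) then gives
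\[
P(E_f\setminus E_0)\le P(E_*)-P(E_0)+CN^{-c}\le C\eta+CN^{-c}.
\]
The same bound holds for $T_-$ and $\mathcal A_-$. The sum of the two bounds dominates the probability that the test rejects $f+\sigma\eps$ but accepts $\sigma\eps$. This proves part 2, and the last assertion follows from it.
\end{proof}

\begin{Remark}
(i) If the noise has a symmetric unimodal density, then
\[
P(0<\eps<\rho)\le h(\rho)\le2P(0<\eps<\rho).
\]
So Theorem \ref{main} bounds the same quantity as the relation in \cite{LW}. If the density is bounded, then $h(\rho)$ is at most a constant times $\rho$, and detection requires $\rho$ to be at least of order $\rho_*$.

(ii) Part 1 does not use monotonicity of the test. It rules out every decision rule based on the largest cluster sizes at levels in $[\kappa,1/2]$.

(iii) A bound that is uniform in the noise needs some restriction on the levels. If $\eps$ is uniform on $[-1,1]$, the threshold $\tau=\sigma$ has level $0$, and it detects $a\mathbf 1_Q$ as soon as $\rho\ell^2\to\infty$.

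(iv) The theorem does not cover objects of side $N^{1-o(1)}$, or objects in the thin margin excluded by (\ref{object}). For those we prove only the lower bound of Proposition \ref{original}.
\end{Remark}

\section{Multiple testing at the uncertainty limit}

Call the noise \emph{regular} if it has a bounded symmetric density that is at least some $b>0$ between its $0.2$- and $0.8$-quantiles. Gaussian, uniform and Cauchy noise are regular. We assume that the law of $\sigma\eps$ is known. Following the suggestion of \cite{LW}, we use a geometric scale of thresholds. We add one supercritical threshold, as in \cite[Theorem 3]{AG}.
\begin{enumerate}
\item For each power of two $r\in[8,N]$, choose $\tau_r$ with $p(\tau_r)=1/2-r^{-3/4}$. Reject if $T_+(\tau_r)$ or $T_-(\tau_r)$ exceeds $C_1s(r)\log N$.
\item Choose $\tau_*$ with $p(\tau_*)=3/4$. Reject if $T_+(\tau_*)$ or $T_-(\tau_*)$ exceeds $ET(\omega_{3/4})+C_2N$.
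\end{enumerate}
All these levels lie in $[1/4,3/4]$, so this is a multiple maximum cluster test. Once the critical values are tabulated, it takes $O(N^2\log N)$ operations.

\begin{Theorem}\label{upper}
Let the noise be regular and let $\alpha\in(0,1)$. There are $C_1,C_2,C_3$ and $N_0$, depending only on $\alpha$ and $b$, such that the following holds for $N\ge N_0$. The test above has type I error at most $\alpha$. Its type II error is at most $\alpha$ for every signal $f$ of constant sign with $|f|\ge a$ on a square of side $\ell\in[\log N,N]$, provided that
\[
a/\sigma\ge C_3\,\rho_*(N,\ell).
\]
\end{Theorem}

\begin{proof}
By symmetry we may take $f\ge0$. Let $Q$ be the square on which $f\ge a$.

\emph{The near-critical thresholds.} By Lemma \ref{size}(ii) with $u=4\log N$, step 1 has type I error $O(1/N)$ if $C_1$ is large. Suppose that the first term of (\ref{rate}) is the smaller one. Let $r$ be the largest power of two with $r\le\ell/\sqrt{K\log N}$, where $K$ is a large constant. We have $\tau_r\le\sigma r^{-3/4}/b$, so $a\ge2\tau_r$ if $C_3$ is large. On $Q$, the set $\{Y\ge\tau_r\}$ then contains $\{\sigma\eps\ge-\tau_r\}$, which is percolation at level $1/2+r^{-3/4}$.

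Put $R=\lceil r\log^{1/4}N\rceil$. Let $V$ count the sites $x$ with $B(x,R)\subset Q$ that have an $R$-arm at this level. By (P4),
\[
EV\ge c\ell^2\pi(r)\ge cKs(r)\log N .
\]
By Lemma \ref{arms}, the contribution of each $R$-cell has $L^2$ norm at most $CR^2\pi(r)$. Each contribution is independent of all but boundedly many of the others. Hence $\operatorname{Var}V\le C\ell^2R^2\pi(r)^2=o((EV)^2)$.

By (P2) and Lemma \ref{geom}(i), the counted sites lie in one cluster, except with probability at most $C(1+\ell/R)^2e^{-cR/r}=o(1)$. For large $K$, step 1 therefore rejects with probability $1-o(1)$.

\emph{The supercritical threshold.} Consider any product measure on $\Lambda$ whose parameters are all at least $3/4$. Let $\partial_vT=T(\omega\cup v)-T(\omega\setminus v)$. By Lemma \ref{geom}(ii), $\partial_vT\le(2d(v)+1)^2$. If $d(v)\ge d\ge2$, apply Lemma \ref{geom}(i) to $\omega\setminus v$ in the rectangle $B(v,d)\cap\Lambda$. It yields a white path of diameter at least $d-1$ in that rectangle, possibly through $v$. By (P2), this has probability at most $Ce^{-cd}$. Thus $E(\partial_vT)^2\le C$, and the Efron--Stein inequality gives
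\begin{equation}\label{var}
\operatorname{Var}T\le CN^2 .
\end{equation}
So step 2 has type I error at most $\alpha/2$ if $C_2$ is large.

Suppose now that $N/\ell^2$ is the smaller term of (\ref{rate}); then $\ell\ge N^{3/4}$. Put $R=\lceil\log^2N\rceil$. Under any of the measures above, (P2) and Lemma \ref{geom}(i) show that w.o.p.\ all black paths of $\omega\setminus v$ of diameter at least $R$ lie in its largest cluster. On that event, $\partial_vT\ge1$ whenever $v$ has an $(R+1)$-arm. By (P4), $E\partial_vT\ge c$ for all $v$ with $B(v,R+1)\subset\Lambda$. This includes at least half of the sites of $Q$.

At the threshold $\tau_*$, the signal raises the parameter on $Q$ by at least $\min\{b\rho,1/20\}$, which is at least $bC_3N/\ell^2$ for large $N$. It lowers no parameter. By Russo's formula, $ET$ increases by at least $cbC_3N$. For large $C_3$, Chebyshev's inequality and (\ref{var}) show that step 2 rejects with probability at least $1-\alpha$.
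\end{proof}

For regular noise and signals $a\mathbf 1_Q$ with $Q$ as in (\ref{object}), Theorems \ref{main} and \ref{upper} together identify $\rho_*(N,\ell)$ as the detection boundary of the method, up to constants. The two terms of $\rho_*$ cross at $\ell=N^{4/5}(\log N)^{-3/10}$. Smaller objects are best sought at a slightly subcritical level, and larger ones at a fixed supercritical level. When $\ell$ is a power of $N$ and the noise is Gaussian, $\rho_*$ exceeds the minimax rate $\sqrt{\log N}/\ell$ by a power of $N$. No choice or combination of thresholds in $J$ removes this loss.

\bigskip
\noindent{\bf Appendix.}

\section{Proofs of the percolation lemmas}

\subsection{Planar geometry: proof of Lemma \ref{geom}}

(i) A strip of $d+1$ consecutive rows or columns has no white crossing from one long side to the other. By duality it has a black crossing along its length. Every horizontal crossing meets every vertical one, so all these crossings lie in one cluster. A black path of diameter at least $d$ traverses one of the strips, and so meets its crossing.

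(ii) There are at most three components, because the six neighbours of $v$ form a cycle. The component reaching farthest remains a cluster, and the others lie in $B(v,d(v))$. This gives the first claim. If $d(v)\ge2$, two components cross the annulus $1\le|y-v|\le d(v)$ and are not joined in it. By duality, each of the two sectors between them contains a white crossing. \qed

\subsection{Sites with one arm: proof of Lemma \ref{arms}}

Let $Z_b$ be the count for a single cell $b$. By (P3), for $0\le d\le r$ the probability of a $\lfloor d/3\rfloor$-arm is at most
\[
\varphi(d)=C\pi(r)\bigl(r/(d+1)\bigr)^{1/2},
\]
where $C$ is chosen so that also $\varphi(0)\ge1$.

Take $j\ge2$ sites $x_1,\dots,x_j\in b$, not necessarily distinct. Let $x_{\nu(i)}$, with $\nu(i)\ne i$, be the one nearest to $x_i$, and put $d_i=|x_i-x_{\nu(i)}|$. Break ties by a fixed order on unordered pairs of indices. Then all cycles of the map $\nu$ have length two. The balls $B(x_i,\lfloor d_i/3\rfloor)$ with $d_i\ge1$ are disjoint. So all $j$ sites have $r$-arms with probability at most $\prod_i\varphi(d_i)$.

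For a fixed $\nu$, sum this product over the sites, starting from the leaves of the graph of $\nu$. An index outside the cycles contributes at most $\sum_{|y|<r}\varphi(|y|)\le Cs(r)$. A cycle contributes at most $r^2\sum_{|y|<r}\varphi(|y|)^2\le Cs(r)^2$. There are at most $j^j$ maps $\nu$, so $EZ_b^j\le(Cjs(r))^j$. Hence $E\exp(cZ_b/s(r))\le2$ for small $c$.

The variable $Z_b$ depends only on $b^{+r}$, so the cells split into nine classes of independent variables. H\"older's inequality gives $E\exp(cZ/(9s(r)))\le2^k$, and Markov's inequality finishes the proof. \qed

\subsection{Cluster sizes: proof of Lemma \ref{size}}

(i) In a cluster of diameter at least $2r$, every site has an $r$-arm. For such clusters the claim follows from Lemma \ref{arms}. Clusters of diameter at most $1$ have at most four sites.

Any other cluster has diameter in $[2d,4d)$ for some $d<r$ in $\{1,2,4,\dots\}$. All its sites have $d$-arms. If it meets $S$, it lies in one of $C(m/d)^2$ blocks of $5\times5$ $d$-cells. Apply Lemma \ref{arms} to each block, with $u$ replaced by $u_d=(r/d)^{3/2}((m/r)^2+u)$. By (\ref{sreg}),
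\[
s(d)(25+u_d)\le Cs(r)\bigl((m/r)^2+u\bigr).
\]
The exceptional probabilities add up to at most $C\sum_d(m/d)^2e^{-u_d}\le Ce^{-u}$.

(ii) Take $r=\lceil KL(p)\rceil$ with a large constant $K$, and let $k=\lceil u\rceil$. By a union bound, it suffices to treat the clusters meeting a single $r$-cell $b_0$. Those of diameter less than $2r$ are covered by (i).

Call a cell bad if one of its sites has an $r$-arm. By (P2), this has probability at most $Ce^{-cK}$. The cells met by a cluster of diameter at least $2r$ are all bad, and they form a connected family if cells sharing a corner count as adjacent. There are at most $M^k$ connected families of $k$ cells containing $b_0$, for an absolute constant $M$. If $K$ is large, the probability that one of them is entirely bad is at most $M^k(Ce^{-cK})^{k/9}\le e^{-k}$. Otherwise the cluster is contained in one of these families. By Lemma \ref{arms} and a union bound, each family holds at most $Cks(r)$ sites with an $r$-arm, except with probability $e^{-k}$. Finally, $s(r)\le Cs(L(p))$.

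(iii) By monotonicity we may take $p\le1/2$. Count the sites of $B(z,r)$ joined to the boundary of $B(z,4r)$. By (P3), this count has mean at least $cs(r)$. By Lemma \ref{arms}, its second moment is at most $Cs(r)^2$. The Paley--Zygmund inequality shows that it is at least $c_0s(r)$ with probability at least $c$. Adding a circuit by (P1) and FKG gives $P(D(z,r))\ge c$.

By FKG, the events $D((3ir,0),r)$, $0\le i<k$, all occur with probability at least $e^{-Ck}$. Two consecutive circuits surround a common point and neither surrounds the other, so they meet. The balls $B((3ir,0),r)$ are disjoint. This gives the required connected set.

(iv) Take $k=\lfloor c'\log N\rfloor$ in (iii), with $c'$ so small that $e^{-Ck}\ge N^{-\gamma/2}$. The screen contains at least $cN^\gamma/\log N$ disjoint translates of the rectangle. The probability that none of them contains the required set is negligible. \qed

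\subsection{Sites with four arms: proof of Lemma \ref{four}}

Write $w_k(r)=EW^k$. We use induction on $k$; the case $k=1$ follows from (P3). Let $k\ge2$, let $\lambda\ge10k$ be an integer, and suppose that $\lambda r\le L(p)$. Divide a square of side $\lambda r$ into $\lambda^2$ cells $b$ of side $r$, with counts $W_b$. The count for the large square is at most $\sum_bW_b\mathbf 1_{F_b}$, where $F_b$ is the event that $A_4(x;1,\lambda r)$ occurs for some $x\in b$.

Expand the $k$th power of this sum. In a tuple $(b_1,\dots,b_k)$, link $i$ and $j$ if $b_i^{+r}$ and $b_j^{+r}$ intersect. If the resulting graph is disconnected, drop the indicators. Independence between its components, H\"older's inequality within them and the induction hypothesis bound the term by $C_kr^{3k/4}$.

At most $C_k\lambda^2$ tuples have a connected graph. For such a tuple, fix $z\in b_1$. All the $W_{b_i}$ are determined inside $B(z,2kr)$. The event $F_{b_1}$ implies $A_4(z;2kr+1,(\lambda-1)r)$, which is independent of them. By (P3) and H\"older's inequality, the term is at most $C_k\lambda^{-5/4}w_k(r)$. Altogether,
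\[
w_k(\lambda r)\le C_k\lambda^{3/4}w_k(r)+C_k\lambda^{2k}r^{3k/4},
\]
with $C_k$ independent of $\lambda$.

Since $k\ge2$, we can fix $\lambda$ with $C_k\lambda^{3/4}\le\frac12\lambda^{3k/4}$. Then $w_k(r)/r^{3k/4}$ is bounded along the powers of $\lambda$ up to $L(p)$. For a general $r$, cover the cell by $\lambda^2$ squares whose side is the largest power of $\lambda$ not exceeding $r$. \qed

\end{document}
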